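# Extra-Gradient Method with Flexible Anchoring: Minimal Assumptions and Sharp Residual Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case residual of the generalized Extra-Anchored-Gradient method of Boţ and Chenchene as a function of its anchoring parameters. One closed formula gives upper and lower bounds that match up to constants for smooth parameter sequences, and up to a logarithm for all nonincreasing ones. The logarithm can occur. For anchoring of size $\alpha/k$, the exact order is $k^{-\min\{1,(1+\alpha)/2\}}$. We also give a residual bound for arbitrary parameters, characterize strong convergence, and show that no choice of parameters asymptotically beats the Fast Extra-Gradient method.

## 1 Introduction

A vanishing Tikhonov term can both select a solution of a monotone equation and speed up the decay of its residual. Let $H$ be a real Hilbert space and let $M\colon H\to H$ be monotone and $L$-Lipschitz, with $\operatorname{zer}M\neq\emptyset$. We seek a zero of $M$, and denote by $x^*$ the projection of an anchor $v\in H$ onto $\operatorname{zer}M$. The model dynamics is
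$$\dot x+M(x)+\varepsilon(t)(x-v)=0,\tag{1.1}$$
whose convergence and rates are studied in [4, 7, 16].

In discrete time, the prototype is Halpern's iteration [11]. Its parameters have to satisfy
$$\varepsilon^k\to0,\qquad \sum_k\varepsilon^k=+\infty.\tag{1.2}$$
Convergence theorems usually add a third condition, such as $|\varepsilon^{k+1}-\varepsilon^k|=o((\varepsilon^k)^2)$ [14] or, following Xu [19],
$$|\varepsilon^{k+1}-\varepsilon^k|=o(\varepsilon^k).\tag{1.3}$$

Yoon and Ryu [20] showed that anchoring improves the $k^{-1/2}$ residual rate of the Extra-Gradient method (EG) [9, 10] to $k^{-1}$. The Fast Extra-Gradient method (FEG) of Lee and Kim [13] achieves $\|M(x^k)\|\le 2L\|x^0-x^*\|/k$. Both use prescribed parameters. Boţ and Chenchene [3] proposed the following scheme, which allows general ones.

> **Algorithm 1 (G-EAG).** Given $x^0,v\in H$, $\theta\in(0,1/L)$ and $\varepsilon^k\ge0$, iterate
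> $$\begin{aligned}y^{k+1}&=x^k-\theta\varepsilon^k(x^k-v)-\theta M(x^k),\\ x^{k+1}&=x^k-\theta\varepsilon^{k+1}(x^{k+1}-v)-\theta M(y^{k+1}).\end{aligned}$$

Their main theorem [3, Theorem 2.3] assumes (1.2) and (1.3). It gives $x^k\to x^*$ and, for each $\delta\in(0,1)$ and some unspecified $k_0$ and $C$,
$$\|M(x^{k+1})+\varepsilon^{k+1}(x^{k+1}-v)\|^2\le\frac{C}{\Gamma_k}\Big(1+\sum_{i=k_0}^k\Gamma_i\frac{(\varepsilon^{i+1}-\varepsilon^i)^2}{\varepsilon^i}\Big),\tag{1.4}$$
where $\Gamma_k=\prod_{i=k_0}^k(1-2(1-\delta)\theta\varepsilon^i)^{-1}$. Later papers [6, 15, 18] prove $O(k^{-1})$ rates for related schemes with particular parameters. To our knowledge, the actual rate for general parameters has not been identified.

We identify it in terms of the quantities
$$e_k:=\theta\varepsilon^k,\qquad \gamma_k:=\prod_{i=1}^k(1+e_i),\qquad w_k:=\gamma_k-\gamma_{k-1},$$
where $\gamma_0=1$ and $\gamma_k=0$ for $k<0$. For fixed $L$, $\theta$ and $(\varepsilon^k)_k$, define the worst-case residual
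$$W_k:=\sup\frac{\theta\|M(x^k)\|}{\|v-x^*\|},$$
the supremum being taken over all $H$, all $M$ and all $x^0=v\notin\operatorname{zer}M$. We show that $W_k$ is governed by
$$\boxed{\ \rho_k:=\frac1{\gamma_k}\max_{0\le j\le k}\min\Big\{w_j,\ \frac{\gamma_j}{\sqrt{k-j+1}}\Big\}.\ }\tag{1.5}$$
Table 1.1 lists some consequences.

| $\theta\varepsilon^k$ | Upper bound from [3] | Exact order of $W_k$ |
|---|---|---|
| $\alpha/(k+\beta)$, $\alpha<1$ | $k^{-\alpha(1-\delta)}$ | $k^{-(1+\alpha)/2}$ |
| $1/(k+\beta)$ | $k^{-1+\delta}$ | $(2+o(1))/k$ |
| $\alpha/(k+\beta)$, $\alpha>1$ | $k^{-1}$ | $k^{-1}$ |
| $(1+\frac12\sin\log(k+1))/(k+1)$ | $k^{-1+\delta}$ | $k^{-1}$ |
| staircase version of $1/k$ | not covered | $(\log k)/k$ |

*Table 1.1: Residual rates of Algorithm 1.*

### 1.1 Contribution

- We bound the residual for every nonnegative sequence and every $k$, with a constant that depends only on $\theta L$. This bound implies the residual rates that follow from (1.4), cf. Theorem 2.5(ii) and Remark 2.1.
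- We prove that $W_k$ has the order of $\rho_k$ for smooth sequences. The same holds up to a logarithm in a class containing all nonincreasing sequences, where the logarithm cannot be removed, cf. Theorem 2.5(iii)–(iv) and Proposition 2.8.
- We show that (1.2) alone is necessary and sufficient for strong convergence, cf. Theorem 2.5(i). This part adapts to Algorithm 1 a fact known for averaged maps [17] and for another anchored EG scheme [12].
- We answer, asymptotically, the question in [3, Section 4] of whether Algorithm 1 improves on FEG, cf. Theorem 3.1.

### 1.2 Background and Preliminaries

We use the following consequences of the maximal monotonicity of $M$ [1]. The set $\operatorname{zer}M$ is closed and convex. The map $M+\mu I$ is bijective for $\mu>0$. If $\xi_n\rightharpoonup\xi$ and $M(\xi_n)\to0$, then $M(\xi)=0$. We also use the identity
$$2\langle\mu a-\mu'a',a-a'\rangle=(\mu+\mu')\|a-a'\|^2+(\mu-\mu')(\|a\|^2-\|a'\|^2).\tag{1.6}$$

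Write $\Delta a_k=a_{k+1}-a_k$. For $\Lambda\ge1$, we consider two conditions on the parameters, both required for all $k\ge1$:
$$\Delta e_k\le\Lambda e_k^2,\tag{H}$$
$$e_k>0\quad\text{and}\quad|\Delta^re_k|\le\Lambda e_k^{r+1}\quad\text{for }r=1,2,3.\tag{S}$$
Condition (H) holds for all nonincreasing sequences and under the condition of [14]. We call sequences satisfying (S) *smooth*. They satisfy (H) and need not be monotone.

Throughout, $\ell:=\theta L\in(0,1)$. The positive constants $c,C$ depend only on $\ell$, and on $\Lambda$ when a hypothesis involving $\Lambda$ is in force. We write $a\asymp b$ for $cb\le a\le Cb$. In Sections 2.3 and 3, constants may also depend on the parameter sequence.

### 1.3 Continuous Time Analysis

This subsection only motivates the proofs. Take $v=0$ and $\gamma=\exp\int\varepsilon$. Along (1.1), monotonicity gives
$$\frac{d}{dt}\big(\gamma^2\|\dot x\|^2\big)\le-\gamma^2\dot\varepsilon\,\frac{d}{dt}\|x\|^2.$$
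In [3], the right-hand side is estimated by Young's inequality, which causes the loss $\delta$. In [4], it is integrated by parts, assuming that $\dot\varepsilon+\varepsilon^2$ is monotone. We also integrate by parts, but need no sign condition. Instead, we trap averages of $\|x\|^2$ between two points of Browder's regularization path [5], along which the norm is monotone.

The flow does not explain the whole rate. For $\varepsilon=\alpha/t$ with $\alpha<1$, its residual decays only like $t^{-\alpha}$ [16]. The discrete method has additional dissipation, which produces the square root in (1.5). We capture it by comparison with an implicit scheme, a device used by Yoon and Ryu [21].

## 2 A Sharp Analysis of the Extra-Anchored-Gradient Method

Put $F:=\theta M$, which is monotone and $\ell$-Lipschitz, and
$$R:=\|v-x^*\|+(1+e_0)\|x^0-v\|,\qquad\lambda_k:=w_k/\gamma_k.$$
Then $\lambda_0=1$, while $w_k=e_k\gamma_{k-1}$ and $\lambda_k=e_k/(1+e_k)$ for $k\ge1$. For $1\le j\le k$, let
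$$B_{j,k}:=\max_{j\le i\le k}w_i,\qquad V_{j,k}:=B_{j,k}+\sum_{i=j}^{k-1}|\Delta w_i|,$$
and set $B_{k+1,k}=V_{k+1,k}=0$.

Except in the lower bounds, we translate so that $v=0$. Define
$$u^k:=(1+e_k)x^k,\quad z^k:=F(x^k)+e_kx^k,\quad d^k:=x^k-x^{k+1},\quad N_k:=\|x^k\|^2.\tag{2.1}$$
With $g^k:=F(y^{k+1})$, Algorithm 1 reads $y^{k+1}=x^k-z^k$ and $u^{k+1}=x^k-g^k$.

The *companion* started at an index $j\ge1$ is the implicit scheme
$$\bar x^j=x^*,\qquad (1+e_{k+1})\bar x^{k+1}+F(\bar x^{k+1})=\bar x^k\quad(k\ge j).$$
It is used only in the analysis. A *trajectory* is either the sequence of Algorithm 1 or a companion, on its range of indices, and we use the notation (2.1) for both. Every trajectory satisfies
$$\|z^{k+1}-d^k\|\le\ell\|z^k-d^k\|.\tag{2.2}$$
Indeed, for Algorithm 1 the two vectors are $F(x^{k+1})-F(y^{k+1})$ and $x^{k+1}-y^{k+1}$. For a companion, the first one vanishes.

### 2.1 Technical Lemmas

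As in [3], we study a distance ($\varphi$-analysis) and a regularized residual ($\psi$-analysis).

**Lemma 2.1 ($\varphi$-analysis).** *Algorithm 1 satisfies $\|u^k\|\le2R/(1-\ell)$. Hence $\|x^k\|+\|F(x^k)\|\le CR$ and $e_k\|x^k\|\le C\lambda_kR$. Moreover, for all $\xi\in H$,*
$$\|u^{k+1}-\xi\|^2\le\|x^k-\xi-F(\xi)\|^2-c\|z^k\|^2+C\big(\|F(\xi)\|^2+\lambda_k^2R^2\big).\tag{2.3}$$
*A companion satisfies $\|\bar x^k\|\le2R$ and*
$$\|\bar u^{k+1}-\xi\|^2\le\|\bar x^k-\xi-F(\xi)\|^2+4e_{k+1}^2R^2.\tag{2.4}$$

*Proof.* Let $x,z,\xi\in H$, $g=F(x-z)$ and $q=F(\xi)$. The inequality $\langle g-q,x-z-\xi\rangle\ge0$ is equivalent to
$$\|x-g-\xi\|^2\le\|x-q-\xi\|^2+\|z-g\|^2-\|z-q\|^2.\tag{2.5}$$
Taking $z=F(x)$ and $\xi=x^*$ gives $\|x-F(x-F(x))-x^*\|\le\|x-x^*\|$. Therefore, with $t=e_k/(1+e_k)$,
$$\|u^{k+1}-x^*\|\le\|x^k-x^*\|+\ell e_k\|x^k\|\le(1-(1-\ell)t)\|u^k-x^*\|+(1+\ell)tR.$$
By induction, $\|u^k-x^*\|\le\frac{1+\ell}{1-\ell}R$, which yields the stated bounds. Next,
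$$\|z^k-g^k\|\le\ell\|z^k\|+C\lambda_kR.\tag{2.6}$$
Since $\ell<1$, (2.5) with $(x,z)=(x^k,z^k)$ and Young's inequality give (2.3).

For a companion, monotonicity gives $(1+e_{k+1})\|\bar x^{k+1}-x^*\|\le\|\bar x^k-x^*\|+e_{k+1}R$. Thus $\|\bar x^k-x^*\|\le R$. Finally, (2.5) with $(x,z)=(\bar x^k,\bar x^k-\bar x^{k+1})$ gives (2.4). ∎

The discrete counterpart of $-\gamma^2\dot\varepsilon$ is
$$m_i:=-\gamma_i\gamma_{i+1}\Delta e_i.$$
The next lemma replaces the sign condition of [4].

**Lemma 2.2 (Regularization path).** *Assume (S). Let $1\le a<n$ be such that $e_i\le1/(2\Lambda)$ on $[a,n]$ and $\sum_{i=a}^ne_i^2\le1$. Then every trajectory satisfies*
$$\sum_{i=a}^{n-1}m_i\Delta N_i\le CR^2B_{a,n}^2.$$

*Proof.* Write $B=B_{a,n}$. Unmarked sums run over $a\le i<n$. By (S), the ratio $e_{i+1}/e_i$ lies in $[\frac12,\frac32]$. Both this ratio and $w_{i+1}/w_i=(1+e_i)e_{i+1}/e_i$ are $1+O(e_i)$.

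*Step 1: the path.* For $\mu>0$, let $\xi(\mu)$ solve $F(\xi)+\mu\xi=0$, and put $T(\mu)=\|\xi(\mu)\|^2$. Monotonicity and (1.6) give $T\le R^2$ and
$$(\mu+\mu')\|\xi(\mu)-\xi(\mu')\|^2\le(\mu-\mu')(T(\mu')-T(\mu)).\tag{2.7}$$
Thus $T$ is continuous and nonincreasing, and $-dT$ is a measure of mass at most $R^2$.

*Step 2: weights.* Set
$$\kappa=\frac1{2+2\Lambda},\qquad\omega_i=B^{2-\kappa}w_i^\kappa,\qquad\nu_i=T(e_i/4)-T(4e_i).$$
Then $w_i^2\le\omega_i\le B^2$ and $|\Delta\omega_i|\le Ce_i\omega_i$. Also $\omega_{i+1}\le\exp(e_i/2)\omega_i$, so
$$(1-e_i)\omega_{i+1}\le(1-e_i/2)\omega_i.\tag{2.8}$$
Fix $\mu>0$ and let $I_\mu=\{i\in[a,n):e_i/4\le\mu\le4e_i\}$. If this set is nonempty and $l$ is its largest element, then
$$\sum_{i\in I_\mu}e_iw_i^\kappa\le(4\mu)^\kappa\sum_{i=a}^le_i\gamma_{i-1}^\kappa\le C(\mu\gamma_l)^\kappa\le CB^\kappa.$$
Here we used $e_i\gamma_{i-1}^\kappa\le C(\gamma_i^\kappa-\gamma_{i-1}^\kappa)$ and $\mu\gamma_l\le8w_l$. Integrating against $-dT(\mu)$ gives
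$$\sum e_i\omega_i\nu_i\le CR^2B^2.\tag{2.9}$$

A given $\mu$ lies between $\sigma e_i$ and $\sigma e_{i+1}$ for $\sigma$ in an interval of length at most $2\Lambda\mu$. This interval meets $[\frac12,\frac32]$ only if $\mu\in[e_i/4,4e_i]$. By Fubini's theorem,
$$\int_{1/2}^{3/2}|T(\sigma e_{i+1})-T(\sigma e_i)|\,d\sigma\le Ce_i\nu_i.$$
In view of (2.9), there is $s\in[\frac14,\frac12]$ such that $T_i^\pm:=T((1\pm s)e_i)$ satisfy
$$\sum\omega_i\big(|\Delta T_i^+|+|\Delta T_i^-|\big)\le CR^2B^2.\tag{2.10}$$

*Step 3: tracking.* Let $\mu=(1\pm s)e_i$, $\xi=\xi(\mu)$ and $E_i^\pm=\|u^i-\xi\|^2$. We have
$$x^i-\xi-F(\xi)=(u^i-\xi)-(e_iu^i-\mu\xi)+e_i^2x^i,\qquad\|u^i\|^2=N_i+O(e_iR^2).$$
Hence (2.3) or (2.4), together with (1.6), gives
$$\|u^{i+1}-\xi\|^2\le(1-e_i-\mu)E_i^\pm\pm se_i(N_i-T_i^\pm)+Ce_i^2R^2.$$
By (2.7), $\|\xi((1\pm s)e_{i+1})-\xi\|^2\le\Lambda e_i|\Delta T_i^\pm|$. Young's inequality then yields
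$$E_{i+1}^\pm\le(1+e_i/2)\|u^{i+1}-\xi\|^2+C|\Delta T_i^\pm|.$$
Put $G_i=N_i-T_i^+$. Since $\mu\ge e_i/2$ and $|T_i^+-T_i^-|\le\nu_i$, we obtain
$$E_{i+1}^\pm\le(1-e_i)E_i^\pm\pm se_iG_i+r_i,\tag{2.11}$$
where $r_i=C(e_i^2R^2+|\Delta T_i^+|+|\Delta T_i^-|+e_i\nu_i)$. By (2.9) and (2.10), $\sum\omega_ir_i\le CR^2B^2$.

Adding the two inequalities (2.11) cancels $G_i$. We multiply the result by $\omega_{i+1}$, use (2.8) and sum, to get
$$\sum e_i\omega_i(E_i^++E_i^-)\le CR^2B^2.\tag{2.12}$$

*Step 4: summation by parts.* For $r=0,1,2$, we have $|\Delta^r(\gamma_i\gamma_{i+1})|\le Ce_i^r\gamma_i^2$. The product rule and (S) therefore give $|\Delta^rm_i|\le Ce_i^rw_i^2$, as long as all indices involved lie in $[a,n]$. Since $|\Delta(1/e_i)|\le2\Lambda$, the numbers $t_i:=\Delta m_{i-1}/e_i$, $a<i<n$, satisfy
$$|t_i|\le C_0\omega_i,\qquad|\Delta t_i|\le Ce_i\omega_i$$
for some $C_0=C_0(\Lambda)$. Now
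$$\sum m_i\Delta N_i=\sum m_i\Delta T_i^++m_{n-1}G_n-m_aG_a-\sum_{a<i<n}t_ie_iG_i.$$
The first three terms on the right are at most $CR^2B^2$, by (2.10) and $|G_i|\le CR^2$.

For the last term, write $t_i=t_i'-t_i''$ with $t_i''=C_0\omega_i$. Both parts are nonnegative, are at most $C\omega_i$, and have increments $O(e_i\omega_i)$. By (2.11),
$$-s\,t_ie_iG_i\le t_i'(r_i-\Delta E_i^+)+t_i''(r_i-\Delta E_i^-).$$
A further summation by parts and (2.12) bound the sum of the right-hand sides by $CR^2B^2$. ∎

**Lemma 2.3 ($\psi$-analysis).** *For every trajectory and $1\le j\le k$,*
$$\gamma_k\|F(x^k)\|\le C\big(\gamma_j\|F(x^j)\|+RV_{j,k}\big).$$
*Under (S), $V_{j,k}$ can be replaced by $B_{j,k}$.*

*Proof.* *Step 1: one iteration.* Let $i\ge1$ with $e_i,e_{i+1}\le1$. Put $s_i=e_i+e_{i+1}$ and $b=(1-\ell^2)/2$. By (2.2), monotonicity and (1.6),
$$\begin{aligned}\|z^{i+1}\|^2-\|z^i\|^2&=2\langle z^{i+1}-z^i,d^i\rangle+\|z^{i+1}-d^i\|^2-\|z^i-d^i\|^2\\&\le-s_i\|d^i\|^2-\Delta e_i\,\Delta N_i-2b\|z^i-d^i\|^2.\end{aligned}$$
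Furthermore, $s_i\|d^i\|^2+b\|z^i-d^i\|^2\ge(s_i-s_i^2/b)\|z^i\|^2$. Set $\psi_i=\gamma_{i-1}\gamma_i\|z^i\|^2$ and multiply by $\gamma_i\gamma_{i+1}=(1+e_i)(1+e_{i+1})\gamma_{i-1}\gamma_i$. The terms of first order in $s_i$ cancel, leaving
$$\psi_{i+1}+b\gamma_i^2\|z^i-d^i\|^2\le(1+C_1s_i^2)\psi_i+m_i\Delta N_i,\tag{2.13}$$
with $C_1=C_1(\ell)\ge1$.

*Step 2: reduction to small parameters.* Write $B=B_{j,k}$ and $V=V_{j,k}$. Let $\eta=1/(16C_1)$, and divide it by $\Lambda$ if (S) is assumed. Let $a$ be the first index in $[j,k]$ with $\gamma_{a-1}\ge B/\eta$.

If there is no such index, then $\gamma_k\le CB$, and $\|F(x^k)\|\le CR$ proves the claim. If $a>j$, then $\gamma_a\le CB$. Thus, whenever $a$ exists,
$$\sqrt{\psi_a}\le\gamma_j\|F(x^j)\|+CRB.$$
On $[a,k]$ we have $e_i\le\eta$ and
$$\sum_{i=a}^ke_i^2\le2B\sum_{i=a}^k\Big(\frac1{\gamma_{i-1}}-\frac1{\gamma_i}\Big)\le2\eta.$$
Let $S^2=\psi_n$ be the maximum of $\psi_i$ on $[a,k]$. Since $C_1\sum_{i=a}^{k-1} s_i^2\le\frac12$, summing (2.13) gives
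$$S^2\le2\psi_a+2\sum_{i=a}^{n-1}m_i\Delta N_i.\tag{2.14}$$
Also $\gamma_k\|F(x^k)\|\le C(S+RB)$. Under (S), Lemma 2.2 now completes the proof.

*Step 3: general parameters.* The definitions give
$$m_i=(1+e_i)(1+e_{i+1})w_i^2-\gamma_{i+1}\Delta w_i.\tag{2.15}$$
Hence $|m_i-w_i^2|\le C\gamma_i(s_i^2B+|\Delta w_i|)$. By (2.2), $(1-\ell)\|d^i\|\le\|z^i\|+\|z^{i+1}\|$, so $\gamma_i|\Delta N_i|\le CRS$. Summation by parts gives $\sum w_i^2\Delta N_i\le CR^2V^2$. Therefore (2.14) yields
$$S^2\le2\psi_a+CR^2V^2+CRVS,$$
and so $S\le C(\sqrt{\psi_a}+RV)$. ∎

For the lower bounds we reduce to polynomials, as in [9]. Set
$$P_k(\tau):=\sum_{i=0}^kw_i\tau^{k-i},\qquad p:=\ell/8,\qquad\mathcal D:=\{\tau\in\mathbb C:|\tau-1+p|\le p\}.$$

**Lemma 2.4 (Planar operators).** *Let $\operatorname{Re}\zeta\ge0$ and $0<|\zeta|\le\ell$, and suppose that $\tau=1-\zeta+\zeta^2$ satisfies $|\tau|\le1$. Then*
$$|\zeta|\,|P_k(\tau)|\le\gamma_k(W_k+C|\zeta|^2).\tag{2.16}$$
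*Consequently, for every $\tau\in\mathcal D$,*
$$|1-\tau|\,|P_k(\tau)|\le C\gamma_k(W_k+|1-\tau|^2).\tag{2.17}$$

*Proof.* Take $H=\mathbb C\simeq\mathbb R^2$, $F(x)=\zeta x$ and $x^0=v=1$. Then $x^*=0$ and
$$\gamma_{i+1}x^{i+1}=\tau\gamma_ix^i+w_{i+1}+\zeta\gamma_ie_i(x^i-1).$$
By Lemma 2.1, the last term has modulus at most $C|\zeta|w_i$. Hence $|\gamma_kx^k-P_k(\tau)|\le C|\zeta|\gamma_k$. Since $|\zeta x^k|\le W_k$, this gives (2.16).

For $\tau\in\mathcal D\setminus\{1\}$, choose a root of $\zeta(1-\zeta)=1-\tau$ with $\operatorname{Re}\zeta\le\frac12$. Then $|1-\zeta|\ge\frac12$, so $|\zeta|\le2|1-\tau|\le\ell/2$ and $|\zeta|\asymp|1-\tau|$. Finally,
$$\operatorname{Re}\frac1\zeta=\operatorname{Re}\frac1{1-\tau}-\operatorname{Re}\frac1{1-\zeta}\ge\frac1{2p}-2>0,$$
so (2.16) applies. ∎

### 2.2 Main Convergence Result

**Theorem 2.5 (Convergence and sharp rates).** *Consider Algorithm 1 with $\theta\in(0,1/L)$ and any nonnegative sequence $(\varepsilon^k)_k$.*

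*(i) The iterates converge strongly to $x^*$ for all $M$, $v$ and $x^0$ if and only if (1.2) holds.*

*(ii) For all $k\ge0$,*
$$\theta\|M(x^k)\|\le\frac{CR}{\gamma_k}\min_{0\le j\le k}\Big\{\frac{\gamma_j}{\sqrt{k-j+1}}+V_{j+1,k}\Big\}.\tag{2.18}$$

*(iii) Under (H), for all $k\ge0$,*
$$\theta\|M(x^k)\|\le CR\,\rho_k\log(k+2)\qquad\text{and}\qquad W_k\ge c\rho_k.$$

*(iv) Suppose that (S) holds, or that (H) holds and $(w_k)_{k\ge1}$ consists of at most $\Lambda$ monotone pieces. Then, for all $k\ge0$,*
$$\theta\|M(x^k)\|\le CR\,\rho_k\qquad\text{and}\qquad W_k\asymp\rho_k.$$

*Proof.* **Part (i).** Assume (1.2) and put $\varphi_k=\|u^k-x^*\|^2$. For $k\ge1$ we have $x^k=(1-\lambda_k)u^k$, so (2.3) with $\xi=x^*$ gives
$$\varphi_{k+1}\le(1-\lambda_k)\varphi_k+\lambda_kt_k-c\|z^k\|^2,\qquad t_k:=2\langle x^*,x^*-x^k\rangle+C\lambda_kR^2.$$
Fix $\eta>0$. There is $\sigma>0$ such that $\|F(x^k)\|\le2\sigma$ implies $\langle x^*,x^*-x^k\rangle\le\eta$. Otherwise, weak compactness would give a zero $\xi$ with $\langle x^*,x^*-\xi\rangle\ge\eta$, which contradicts the projection property of $x^*$.

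For large $k$, either $\|z^k\|\le\sigma$ and thus $t_k\le3\eta$, or $\|z^k\|>\sigma$ and thus $\lambda_kt_k\le c\|z^k\|^2$. In both cases,
$$\varphi_{k+1}-3\eta\le(1-\lambda_k)(\varphi_k-3\eta).$$
Since $\sum\lambda_k=+\infty$, we get $\limsup\varphi_k\le3\eta$. Hence $u^k\to x^*$ and $x^k\to x^*$.

Conversely, for $M=0$ we have $x^k=x^0/\gamma_k$, so convergence forces $\sum e_k=+\infty$. Next, take an instance with $x^k\to x^*\ne0$. From $e_{k+1}x^{k+1}=d^k-g^k$ we get
$$e_{k+1}\|x^{k+1}\|\le\|d^k\|+2\|F(x^k)\|+\ell e_k\|x^k\|.$$
As $\ell<1$, this forces $e_k\to0$.

**Part (ii).** Fix $j\le k$ and put $A=V_{j+1,k}$. Under (S), the same argument works with $A=B_{j+1,k}$, which we use in part (iv). If $k-j\le1$, then $\gamma_k\le\gamma_j+A$ and Lemma 2.1 suffices.

Otherwise, start a companion at $j+1$. Since $F(\bar x^{j+1})=0$, Lemma 2.3 gives $\gamma_i\|F(\bar x^i)\|\le CRA$ for $j<i\le k$.

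Let $j<i<k$, $h^i=x^i-\bar x^i$, $\xi=\bar x^{i+1}$ and $q=F(\xi)$. Then
$$u^{i+1}-\xi=(1+e_{i+1})h^{i+1}+e_{i+1}\xi,\qquad x^i-\xi-q=h^i+e_{i+1}\xi,$$
and
$$h^i=(1+e_{i+1})h^{i+1}+g^i-q.\tag{2.19}$$
Thus (2.3) becomes
$$(1+e_{i+1})^2\|h^{i+1}\|^2\le\|h^i\|^2+2e_{i+1}\langle\xi,g^i-q\rangle-c\|z^i\|^2+C(\|q\|^2+\lambda_i^2R^2).$$
By (2.6), $\|g^i\|\le2\|z^i\|+C\lambda_iR$. Both $\gamma_ie_{i+1}=w_{i+1}$ and $\gamma_i\lambda_i=w_i$ are at most $A$. Multiplying by $\gamma_i^2$ and using Young's inequality, we find
$$\gamma_{i+1}^2\|h^{i+1}\|^2\le\gamma_i^2\|h^i\|^2-c\gamma_i^2\|z^i\|^2+CR^2A^2.$$
Sum over $j<i<k$. Since $\gamma_{j+1}\le\gamma_j+A$, some index $i$ in this range satisfies
$$\gamma_i\|F(x^i)\|\le\gamma_i\|z^i\|+CRw_i\le CR\Big(\frac{\gamma_j}{\sqrt{k-j+1}}+A\Big).$$
Lemma 2.3 on $[i,k]$ carries this bound to $x^k$.

**Upper bounds in (iii) and (iv).** Put $B=\gamma_k\rho_k$. Let $j_*$ be the largest $j\le k$ with $\lambda_j\ge(k-j+1)^{-1/2}$. It exists because $\lambda_0=1$. Since $\gamma_j/\sqrt{k-j+1}$ increases with $j$,
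$$B=\max\Big\{\frac{\gamma_{j_*}}{\sqrt{k-j_*+1}},\ B_{j_*+1,k}\Big\}.\tag{2.20}$$
In particular, $B\le\gamma_k\le(2k+1)B$.

Apply part (ii) with $j=j_*$. Under (S), this proves the upper bound in (iv). It also does so in the piecewise monotone case, where $V_{j_*+1,k}\le CB$.

Condition (H) implies
$$1/\lambda_{i-1}\le1/\lambda_i+\Lambda\qquad\text{whenever }i\ge1\text{ and }\lambda_i>0.\tag{2.21}$$
Since $\gamma_{i-1}=(1-\lambda_i)\gamma_i$, it follows that $w_i-w_{i-1}\le(1+\Lambda)\lambda_iw_i$. We bound the total variation by $B$ plus twice the upward variation:
$$V_{j_*+1,k}\le2B+C\sum_{i=j_*+1}^kw_i\min\{1,B/\gamma_i\}\le2B+C\int_0^{\gamma_k}\min\{1,B/t\}\,dt\le CB\log(k+2).$$
This proves the upper bound in (iii).

**Lower bound.** Assume (H). By (2.20), the maximum in (1.5) is attained at some $j\ge j_*$, and $w_i\le B$ for $j<i\le k$. Put
$$h:=\gamma_j/B=\max\{1/\lambda_j,\sqrt{k-j+1}\}.$$
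Then $\gamma_k\le\gamma_j+Bh^2\le2h\gamma_j$.

Fix $\chi\in C_c^\infty(\mathbb R)$ such that $|\chi|\le1$, $\int\chi=0$, $\chi=1$ on $[-1,1]$ and $\chi\ge0$ on $(-\infty,1]$. As is customary for averaged iterations [8], we introduce binomial random variables $S_i\sim\operatorname{Bin}(k-i,p)$. For $K\ge1$, we estimate from both sides the quantity
$$J:=\sum_{i=0}^kw_i\,\mathbb E\,\chi\Big(\frac{S_i-p(k-j)}{Kh}\Big).$$

For the upper estimate, note that
$$\Big|\sum_iw_i\,\mathbb E\exp(\mathrm i\vartheta S_i)\Big|=\big|P_k(1-p+p\exp(\mathrm i\vartheta))\big|\le C\gamma_k\Big(\frac{W_k}{|\vartheta|}+|\vartheta|\Big).$$
This follows from (2.17) if $0<|\vartheta|\le1$, and from $|P_k|\le\gamma_k$ on $\mathcal D$ otherwise. The Fourier transform $\hat\chi$ is a Schwartz function with $\hat\chi(0)=0$, so $\int|\hat\chi(t)|(|t|+|t|^{-1})\,dt<\infty$. Fourier inversion gives
$$J\le C\gamma_k\Big(KhW_k+\frac1{Kh}\Big)\le CKh\gamma_kW_k+\frac{C\gamma_j}K.\tag{2.22}$$

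For the lower estimate, (2.21) gives $\lambda_i\ge1/(h+\Lambda(j-i))$ for $0\le i\le j$. Hence $\gamma_{j-n}\le\gamma_j(1+\Lambda n/h)^{-1/\Lambda}$ for all integers $n\ge0$. Choose $K_0=K_0(\Lambda)$ such that $n=\lceil K_0h\rceil$ satisfies $\gamma_{j-n}\le\gamma_j/4$. We split $J$ into three parts.

- The indices $i\le j-n$ contribute at least $-\gamma_j/4$.
- The indices $j-n<i\le j$ have total weight between $3\gamma_j/4$ and $\gamma_j$. For them, $\mathbb E|S_i-p(k-j)|\le(j-i)+\sqrt{k-i}\le Ch$. By Markov's inequality, they contribute at least $(3/4-C/K)\gamma_j$.
- For $i>j$, the function $\chi$ can be negative only if $S_i-\mathbb ES_i>Kh+p(i-j)$. By Chebyshev's inequality, these indices contribute at least
$$-B\sum_{r\ge1}\frac{ph^2}{(Kh+pr)^2}\ge-\frac{Bh}K=-\frac{\gamma_j}K.$$

Thus $J\ge(1/2-C/K)\gamma_j$, with $C$ independent of $K$. Taking $K$ to be a large constant and comparing with (2.22), we get $\gamma_kW_k\ge c\gamma_j/h=cB$. ∎

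**Remark 2.1 (Relation with (1.4)).** Assume (1.2) and (1.3), and take $j=k_0$ in (2.18). Since $-\Delta w_i\le\gamma_i|\Delta e_i|$, we have $V_{k_0+1,k}\le2w_k+3\sum_{k_0<i<k}\gamma_i|\Delta e_i|$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_i\frac{\gamma_i}{\gamma_k}|\Delta e_i|\Big)^2\le\sum_ie_i\Big(\frac{\gamma_i}{\gamma_k}\Big)^\delta\cdot\sum_i\Big(\frac{\gamma_i}{\gamma_k}\Big)^{2-\delta}\frac{(\Delta e_i)^2}{e_i}.$$
For large $k_0$, the first factor is $O(1/\delta)$ and $(\gamma_i/\gamma_k)^{2-\delta}\le\Gamma_i/\Gamma_{k-1}$. So (2.18) recovers, up to a constant, the residual bound that (1.4) gives through the triangle inequality.

### 2.3 Choices of $\varepsilon^k$

**Linear.** We allow the numerator to vary with $k$.

**Corollary 2.6.** *Let $\varepsilon^k=\alpha_k/(\theta(k+\beta))$ with $\beta>0$. Suppose that $(\alpha_k)_{k\ge1}$ lies between two positive constants and that $\Delta^r\alpha_k=O(k^{-r})$ for $r=1,2,3$. Then $x^k\to x^*$ and*
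$$W_k\asymp\frac1k\max_{\sqrt k\le j\le k}\exp\Big(\sum_{i=j+1}^k\frac{1-\alpha_i}i\Big).$$
*Thus $W_k=O(k^{-1})$ if and only if these sums are uniformly bounded above. For constant $\alpha_k=\alpha$,*
$$W_k\asymp k^{-\min\{1,(1+\alpha)/2\}}.$$

*Proof.* Conditions (1.2) and (S) hold. Since $\lambda_j\asymp1/j$, the index in (2.20) satisfies $j_*\asymp\sqrt k$ for large $k$. Moreover, $w_j\asymp\gamma_j/j$, and this quantity changes by a bounded factor when $j$ does. Hence $\rho_k\asymp\max_{\sqrt k\le j\le k}\gamma_j/(j\gamma_k)$. It remains to use $\log(\gamma_k/\gamma_j)=\sum_{i=j+1}^k\alpha_i/i+O(1)$. ∎

The rate $k^{-1}$ therefore holds for $\alpha_k=\frac2\pi\arctan(ak)$ with $a>0$, for which [3] gave numerical evidence. It also holds for $\alpha_k=1+\frac12\sin\log(k+1)$ and for $\alpha_k=1-1/\log(k+3)$.

**Power.** For stronger anchoring, the residual has the order of the parameter itself.

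**Corollary 2.7.** *Let $(e_k)_k$ be positive, with $0\le\Delta(1/e_k)\le1$ for all large $k$. Then $W_k\asymp e_k$.*

*Proof.* Condition (H) holds. The inequality $\Delta(1/e_k)\le1$ is equivalent to $w_{k+1}\ge w_k$. Hence Theorem 2.5(iv) applies, and $\rho_k\asymp w_k/\gamma_k\asymp e_k$. ∎

This gives the exact order for the choices $k^{-\eta}$ with $0<\eta<1$, $(\log k)/k$ and $1/\log k$ considered in [3].

**Staircase.** The logarithm in Theorem 2.5(iii) is needed, even for nonincreasing parameters.

**Proposition 2.8.** *Let $e_0=e_1=1$ and $e_i=2^{2^{-s}}-1$ for $2^s<i\le2^{s+1}$, $s\ge0$. Then $\rho_k\asymp1/k$ and $W_k\asymp(\log k)/k$ as $k\to+\infty$.*

*Proof.* We have $\gamma_{2^s}=2^{s+1}$ and $w_i\asymp1$, so $\rho_k\asymp1/k$. Theorem 2.5(iii) gives the upper bound.

Let $4^{n-1}<k\le4^n$ and
$$\tau=(1-25p^{-1}4^{-n})\exp(2\pi\mathrm i\,2^{-n}).$$
For large $n$, we have $2^{-n}\le|1-\tau|\le7\cdot2^{-n}$ and $|\tau|^k\ge c$. Also $|1-\tau|^2\le2p\operatorname{Re}(1-\tau)$, which means that $\tau\in\mathcal D$.

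The indices $i\le2^n$ contribute $O(1)$ to $(1-\tau)P_k(\tau)$. For $s\ge n$ with $a:=2^s<k$, put $b=\min\{2^{s+1},k\}$ and $e=e_b$. Summing a geometric progression gives
$$\begin{aligned}(1-\tau)\sum_{i=a+1}^bw_i\tau^{k-i}&=\frac{1-\tau}{1+e-\tau}\big((1+e)w_b\tau^{k-b}-w_{a+1}\tau^{k-a}\big)\\&=w_b\tau^{k-b}-w_{a+1}\tau^{k-a}+O(2^{n-s}).\end{aligned}$$
Consequently,
$$(1-\tau)P_k(\tau)=\sum_{s>n,\ 2^s<k}(w_{2^s}-w_{2^s+1})\tau^{k-2^s}+O(1).$$
The sum has at least $n-2$ terms. Its coefficients tend to $2\log2$ as $s\to+\infty$, and its powers of $\tau$ all have the same argument. Hence $|1-\tau||P_k(\tau)|\ge cn-C$. Since $\gamma_k|1-\tau|^2=O(1)$, (2.17) gives $\gamma_kW_k\ge cn-C$. ∎

## 3 Comparison with the Fast Extra-Gradient Method

Prompted by their experiments, the authors of [3] ask whether Algorithm 1 with $\alpha\simeq1$ has a better worst-case rate than FEG. Both methods evaluate $M$ twice per iteration.

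**Theorem 3.1.** *For every nonnegative parameter sequence, $\liminf_kkW_k\ge2$. For $\varepsilon^k=1/(\theta(k+\beta))$ with $\beta>0$, we have $kW_k\to2$.*

*Proof.* *Lower bound.* Suppose that $kW_k\to A<\infty$ along a subsequence. Let $\mu_k$ be the probability measure on $[0,1]$ that puts mass $w_i/\gamma_k$ at $(k-i)/k$. After passing to a further subsequence, $\mu_k$ converges weakly to a probability measure $\mu$.

Fix a real $t\ne0$ and take $\zeta=\mathrm it/k$ in (2.16). For large $k$, we have $|\tau|\le1$ and $\tau^n=\exp(-\mathrm itn/k)+O(1/k)$, uniformly in $n\le k$. In the limit, the function
$$f(t):=t\int\exp\big(\mathrm it(\tfrac12-s)\big)\,d\mu(s)$$
satisfies $|f|\le A$ on $\mathbb R$. It is entire of exponential type at most $\frac12$, and $f'(0)=1$. Bernstein's inequality [2, Theorem 11.1.2] states that $|f'(0)|\le\sigma\sup_{\mathbb R}|f|$ for entire functions of exponential type at most $\sigma$. Hence $A\ge2$.

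*Upper bound.* Let $x^0=v=0$ and $\|x^*\|=1$. All estimates below are uniform in $M$. For $i\ge1$, we have $w_i=w:=1/(1+\beta)$ and $\gamma_{i-1}=w(i+\beta)$.

By Lemma 2.3 and (2.2), every trajectory satisfies $\|F(x^i)\|+\|z^i\|+|\Delta N_i|=O(1/i)$. By (2.15), $m_i=w^2+O(1/i)$. Thus (2.13) becomes
$$\Delta(\psi-w^2N)_i+b\gamma_i^2\|z^i-d^i\|^2\le O(i^{-2}).\tag{3.1}$$
Define
$$Q_i(x):=\gamma_{i-1}^2\|F(x)\|^2+2w\gamma_{i-1}\langle F(x),x\rangle.$$
Then $\psi_i-w^2N_i=Q_i(x^i)+O(1/i)$.

Let $k$ be large, and start a companion at $j=\lceil k^{1/4}\rceil$. Since $Q_j(x^*)=0$, summing (3.1) along each of the two trajectories gives, for $j\le i\le k$,
$$Q_i(\bar x^i)\le\frac Cj,\qquad Q_k(x^k)\le Q_i(x^i)+\frac Ci,\qquad\sum_{n\ge1}\gamma_n^2\|x^{n+1}-y^{n+1}\|^2\le C.\tag{3.2}$$
In the notation of (2.19), monotonicity gives $\langle g^i-q,h^{i+1}\rangle\ge\langle g^i-q,x^{i+1}-y^{i+1}\rangle$. Squaring (2.19), and using Young's inequality and Lipschitz continuity, we get
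$$\gamma_{i+1}^2\|h^{i+1}\|^2+\tfrac14\gamma_i^2\|F(x^{i+1})-F(\bar x^{i+1})\|^2\le\gamma_i^2\|h^i\|^2+9\gamma_i^2\|x^{i+1}-y^{i+1}\|^2.$$
Sum this from $j$ to $k-1$, using $\gamma_j\|h^j\|\le Cj$ and (3.2). We find an index $i\in[k/2,k]$ with
$$\gamma_{i-1}\|F(x^i)-F(\bar x^i)\|\le Cj/\sqrt k,\qquad\|h^i\|\le Cj/k.$$
Hence $Q_i(x^i)\le Q_i(\bar x^i)+Ck^{-1/4}$, and (3.2) gives $Q_k(x^k)\le Ck^{-1/4}$.

Finally, $\langle F(x^k),x^k\rangle\ge\langle F(x^k),x^*\rangle\ge-\|F(x^k)\|$. So $r=\gamma_{k-1}\|F(x^k)\|$ satisfies $r^2-2wr\le Ck^{-1/4}$, which yields $kW_k\le2+O(k^{-1/4})$. ∎

The choice $\alpha=1$ is therefore asymptotically optimal among all parameter sequences, with worst-case residual $(2+o(1))\|x^0-x^*\|/(\theta k)$. This exceeds the guarantee of FEG by the factor $1/(\theta L)$, which tends to one as $\theta\uparrow1/L$.

## 4 Conclusion

Formula (1.5) gives the worst-case residual of Algorithm 1 up to constants for smooth parameters. Under (H), it does so up to a logarithm that cannot be removed. Strong convergence needs only (1.2), and the best leading constant is $2/\theta$. Two limitations remain. We have not optimized the constants in Theorem 2.5, which degenerate in our proof as $\theta L\uparrow1$. For sequences that violate (H), we have the upper bound (2.18) but no matching lower bound.
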